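# Channel Quantizers Without Threshold Loss for Binary Message-Passing Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite quantizer always lowers the capacity of the binary-input Gaussian channel. We show that it need not change the density evolution threshold of a binary message-passing decoder. For every regular low-density parity-check (LDPC) ensemble with degrees $6\le d_v<d_c$, some symmetric quantizer with finitely many levels has exactly the threshold of the unquantized channel. The least number of levels is $d_v+2\ln\ln d_c/\ln(d_v-2)+O(1)$. For the $(7,112)$ ensemble it is eight, so nothing is gained after the third bit. The bound on $d_v$ is sharp: for $d_v=3,4,5$ and all sufficiently large $d_c$, every such quantizer causes a loss. For any check-regular ensemble with bounded degrees and a finite threshold, we give a necessary and sufficient condition for zero loss. When it fails, we determine the order of the number of levels needed for a prescribed loss.

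## I. Introduction

The simplest iterative decoders for LDPC codes, Gallager's algorithms A and B [1], [2], send one bit along each edge in each iteration. Lechner, Pedersen and Kramer [3] kept these binary messages but let the variable nodes use soft or quantized channel values. For the degrees $(7,112)$ of a code for optical transmission [4], they report thresholds of 6.08 dB with one bit per channel value, 5.12 dB with two bits, and 5.02 dB without quantization.

In this paper we ask whether additional channel bits ever stop helping altogether. There are two reasons to expect that they do not. Every finite quantizer discards mutual information. Moreover, the unquantized decoder compares each channel value with numbers that change in every iteration, and near the threshold the number of iterations is unbounded. Nevertheless, the answer is often yes. It depends on the curvature of the extrinsic information transfer (EXIT) functions at the points where the decoding tunnel closes.

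Decision rules for hard-decision channels were studied in [5]. The decoder of [3] has been extended to larger message alphabets [6], [7], with thresholds evaluated numerically, and [6] reports that keeping a decoder parameter constant over the iterations costs little. Another line of work designs quantizers to maximize mutual information [8], [9]. For that criterion, $K$ levels give a loss of $O(K^{-2})$ on binary-input channels, and this order is tight in the worst case [10]. We know of no earlier result showing that a finite quantizer attains the soft-decision threshold of [3], or determining how fast that threshold can be approached.

We consider the Gaussian channel, infinite block length, and symmetric quantizers that are fixed for all iterations. The results are these:

- For check-regular ensembles with bounded degrees and a finite threshold, we characterize when a quantizer without threshold loss exists. Otherwise we find the order of the number of levels needed for a loss $\delta$. In all cases the loss with $K$ levels is $o(K^{-2})$.
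- Every regular ensemble with $6\le d_v<d_c$ has a quantizer without loss. For $d_v\in\{3,4,5\}$ and large $d_c$ there is none.
- For $6\le d_v<d_c$ we determine the least number of levels up to an absolute additive constant. It equals $d_v+1$ for the $(7,112)$ ensemble, and also whenever $d_v\ge44$ and $d_c\le2^{d_v}$. In these cases the smallest quantizer is unique and uniform.

Sections II and III introduce the notation and the EXIT functions. Section IV treats irregular codes and Section V regular codes. Section VI counts the quantization levels, and Section VII settles the $(7,112)$ ensemble.

## II. Preliminaries

The channel is $Y=aX+N$, where $X\in\{+1,-1\}$ and $N$ is standard Gaussian. Given $X=+1$, the L-value $L=2aY$ has mean $\mu=2a^2$ and variance $2\mu$. Its density $g$ satisfies $g(l)=e^lg(-l)$, and its distribution function is $G(l)=Q(a-l/(2a))$. A hard decision is wrong with probability $\epsilon=G(0)$. With $\nu=-Q'/Q$ we have
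$$\frac{g(l)}{G(l)}=\frac1{2a}\,\nu\Big(a-\frac l{2a}\Big).\tag{1}$$
The function $\nu$ is convex with $0<\nu'<1$ [11]. It satisfies $\nu(x)>x$ for all $x$, and $\nu(x)<x+1/x$ for $x>0$ [12]. In particular, $G$ is log-concave.

An *ensemble* has check node degree $d_c=k+1\ge3$ and finitely many variable node degrees, all at least two. Let $\eta\in(0,1/2]$ be the error probability of the check-to-variable messages, and put
$$\theta=1-2\eta,\qquad D=\ln\frac{1-\eta}{\eta},$$
so that $\theta=\tanh(D/2)$. As in [3], EXIT functions are expressed by error probabilities. The inverse EXIT function of the check nodes is
$$\phi=\frac{1-\theta^{1/k}}2,\qquad\text{and}\qquad\frac\eta k\le\phi\le\frac{\ln(1/\theta)}{2k}.\tag{2}$$

## III. EXIT Functions of Quantized Decoders

### A. Decision Rules

For a random edge, let $S$ be the sum of the $\pm1$ messages arriving on the other edges of its variable node. Let $J$ be the set of possible values of $|S|$. Given $X=+1$, put $w_j=\Pr[S=j]$ for $j\ne0$ and $w_0=\frac12\Pr[S=0]$. Then $w_j=e^{jD}w_{-j}$.

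A *rule* is a vector $\zeta=(\zeta_j)_{j\in J}$ with entries in $[0,\infty]$. It outputs the sign of $S$ if $|L|<\zeta_{|S|}$, and the sign of $L$ otherwise. The sign of $S=0$ is a fair coin. The error probability of the rule is the following polynomial in $\eta$:
$$F_\zeta=\sum_{j\in J}\big[w_jG(-\zeta_j)+w_{-j}G(\zeta_j)\big].\tag{3}$$
Since
$$\frac{\partial F_\zeta}{\partial\zeta_j}=w_{-j}\,g(-\zeta_j)\big(e^{\zeta_j}-e^{jD}\big),\tag{4}$$
the unique best rule is $\zeta_j=jD$. Its error probability $f$ is the soft-decision EXIT function of [3]. The *majority rule* has $\zeta_0=0$ and $\zeta_j=\infty$ for $j>0$. We denote its error probability by $M$.

A *quantizer* is a nonempty finite set $Z=-Z$ of boundary points. It has $|Z|+1$ levels. A rule is *available* if its finite entries lie in $Z$, and $f_Z$ is the minimum of (3) over the available rules. The L-values of the cells increase from left to right, so adding L-values and taking the sign, as in [3], is an available rule. It is also the maximum a-posteriori decision, and therefore its error probability is $f_Z$.

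Both $f$ and $f_Z$ are continuous, and they are nondecreasing in $\eta$ by channel degradation. Hence density evolution converges to zero, and we say that decoding *succeeds*, if and only if the EXIT function is strictly below $\phi$ on $(0,1/2]$. A rule *covers* the points at which $F_\zeta<\phi$.

### B. Thresholds and Bottlenecks

Let $a^*$ be the infimum of the amplitudes at which the unquantized decoder succeeds. We assume that $a^*$ is finite. It is positive, because $f\ge1/2-O(a+\theta)$ exceeds $\phi$ if first $\theta$ and then $a$ is chosen small.

From now on all quantities refer to $a=a^*$ unless stated otherwise. By continuity, $f\le\phi$. When the amplitude is raised to $a^*+\delta$, we keep the boundaries fixed on the $Y$-axis. This *margin* $\delta$ replaces $G(l)$ in (3) by $G(l-2a^*\delta)$. It never increases $F_\zeta$, and it strictly decreases $F_\zeta$ if the rule has a finite entry.

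A quantizer is *lossless* if decoding succeeds for every $\delta>0$. This requires $f_Z\le\phi$ at margin zero. We write $K(\delta)$ for the least number of levels with which decoding succeeds at margin $\delta$.

A *bottleneck* is a point $\eta=b\in(0,1/2)$ at which $f=\phi$. Its parameters are denoted by $\theta_b$ and $D_b$. The *frozen rule* of $b$ uses $\zeta_j=jD_b$ for all $\eta$, and its error probability is $F_b$. Since $f\le\phi$ and $f\le F_b$, the three curves are tangent at $b$. We call $b$ *passable* if $F_b\le\phi$ in a neighborhood of $b$, and *blocked* otherwise.

**Lemma 1.** *There are finitely many bottlenecks. The complement in $(0,1/2]$ of any open neighborhood of them is covered by finitely many rules.*

*Proof:* By (3), $0\le M-f\le1-G(D)$, which vanishes faster than every power of $\eta$ as $\eta\to0$. The function $\phi-M$ is analytic at zero. It is not identically zero, since $\phi$ is not a polynomial. Its leading coefficient is positive because $\phi-M\ge f-M$. Thus the majority rule covers some interval $(0,\eta_0]$.

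At $\eta=1/2$ we have $f=\epsilon<\phi$. The zeros of the analytic function $\phi-f$ therefore lie in a compact subset of $(0,1/2)$, and there are finitely many. Every other point of $[\eta_0,1/2]$ has a neighborhood covered by the best rule for that point. Compactness completes the proof. ∎

## IV. Irregular Codes

The results of this section hold for every ensemble with finite threshold, regular or not.

### A. Existence of a Lossless Quantizer

**Theorem 1.** *A lossless quantizer exists if and only if every bottleneck is passable. A lossless quantizer contains $\pm jD_b$ for every $j\in J$ and every bottleneck $b$.*

*Proof:* Let $Z$ be lossless. Then $f\le f_Z\le\phi$, so $f_Z=f$ at $b$. The best rule is unique, and hence the frozen rule is available. At $b$ it is strictly better than the finitely many other available rules. Thus $F_b=f_Z\le\phi$ near $b$.

Conversely, let $b$ be passable. The analytic function $\phi-F_b$ is not identically zero, so it is positive in a punctured neighborhood of $b$. With any positive margin, the frozen rule covers $b$ as well. The frozen rules and the rules of Lemma 1 together need only finitely many boundaries. ∎

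### B. The Cost of a Blocked Bottleneck

Let $2m(b)$ be the order of the zero of $\phi-f$ at $b$. Let $p(b)\ge2$ be the order of the zero of $\phi-F_b$.

**Theorem 2.** *Suppose that some bottleneck is blocked. Let $m$ be the largest $m(b)$ and $p$ the smallest $p(b)$ among the blocked bottlenecks. For a fixed ensemble and $\delta\to0$,*
$$K(\delta)=\begin{cases}\Theta\big(\delta^{-(m-1)/(2m)}\big),&m\ge2,\\ \Theta\big(\ln(1/\delta)\big),&m=1,\ p=2,\\ \Theta\big(\ln\ln(1/\delta)\big),&m=1,\ p\ge3.\end{cases}$$

*Proof:* Away from the blocked bottlenecks, a fixed number of rules suffices. We may therefore treat one blocked bottleneck $b$, with $m=m(b)$ and $p=p(b)$. Below, $c$ and $C$ denote positive constants that depend on the ensemble.

Use the coordinate $t=D-D_b$, and write $\zeta_j=j(D_b+s_j)$ for $j>0$. For a small $t_0$ and $|t|,|s_j|\le t_0$, equation (4) gives
$$c\le\frac1{s_j-t}\,\frac{\partial F_\zeta}{\partial s_j}\le C.\tag{5}$$
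The margin lowers the error probability of any rule by at most $C\delta$. It lowers it by at least $c\delta$ if all $|s_j|\le t_0$.

*Upper bounds.* Let $R_s$ be the rule with $\zeta_0=0$ and all $s_j=s$. By (5), its error probability exceeds $f$ by at most $C(s-t)^2$. With margin $\delta$ it therefore covers $t$ if
$$|s-t|\le c\max\big(|t|^m,\sqrt\delta\big).$$
Put $\tau=\delta^{1/(2m)}$. Then $O(\tau^{1-m})$ rules cover $|t|\le\tau$, and $O(x^{1-m})$ rules cover a range $x\le|t|\le2x$. Summing over dyadic ranges gives the first two upper bounds.

Now let $p\ge3$, so that $|F_b-\phi|\le C|t|^3$. If $s$ lies between $0$ and $t$, then by (5) the rule $R_s$ improves on $R_0$ by at least $c\,st$. For small $t_0$, it therefore covers $t$ as soon as $|s|\ge|t|^{3/2}$. The rule $R_0$ covers $|t|\le\delta$. For the rest of the range, $O(\ln\ln(1/\delta))$ of the values $s=\pm t_0^{(3/2)^i}$ suffice.

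*Lower bounds.* Let $Z$ succeed at margin $\delta$. Let $T$ be the set of finite offsets $s_j$ of its available rules, so that $|T|\le|J||Z|$. A rule that covers $t$ satisfies $F_\zeta-f\le C(t^{2m}+\delta)$ at margin zero. For small $t$ and $\delta$, (4) and (5) imply
$$\max_j|s_j-t|\le C\sqrt{t^{2m}+\delta}.\tag{6}$$
Thus every point of $[-\tau,\tau]$ is within $C\tau^m$ of $T$. This proves the bound for $m\ge2$.

Let $m=1$. On at least one side of $b$ we have $F_b-\phi\ge c|t|^p$. Take $t$ on that side with $|t|^p\ge C'\delta$, where $C'$ is large. A rule that covers $t$ must satisfy $F_b-F_\zeta\ge c|t|^p/2$ at margin zero. By (6), $\max_j|s_j|\le C|t|$. Hence (5) and the optimality of $\zeta_0=0$ give $F_b-F_\zeta\le C|t|\max_j|s_j|$. It follows that $T$ has an element with modulus in
$$\big[\,c|t|^{p-1},\ C|t|\,\big].$$
As $|t|$ ranges from $(C'\delta)^{1/p}$ to a small constant, we find $\Omega(\ln(1/\delta))$ disjoint intervals of this form if $p=2$, and $\Omega(\ln\ln(1/\delta))$ if $p\ge3$. ∎

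In all cases $K(\delta)=o(\delta^{-1/2})$. The first and third cases need a degenerate tangency, and we do not claim that they occur. The second occurs in Theorem 4. There the loss decays exponentially in the number of levels, and the boundaries accumulate geometrically at the points $\pm jD_b$. A similar spacing is known from quantized feedback control [13].

## V. Regular Codes

Let the variable node degree be $d_v=n+1$, with $2\le n<k$. For $n\ge3$ we have $M\le n^2\eta^2$ at every amplitude, and for $n=2$ we have $M\le2\epsilon\eta+\eta^2$. Since $f\le\min(\epsilon,M)$, the threshold is finite.

A bottleneck exists if $n\ge3$, or if $n=2$ and $2k\epsilon<1$. Indeed, the majority rule then covers a fixed interval $(0,\eta_0]$ for all amplitudes near $a^*$. Without a bottleneck, continuity on $[\eta_0,1/2]$ would give success below $a^*$.

### A. Curvature of the EXIT Functions

Primes on EXIT functions denote derivatives with respect to $\theta$. Define
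$$v=k\big(\theta^{-1/k}-1\big),\qquad v_0=\frac{1-1/n}{1-1/k}<1.$$
From (2) we obtain
$$\phi=\frac v{2(k+v)},\qquad-\frac{\theta\phi'}{\phi}=\frac1v,\qquad\frac{\phi\,\phi''}{(\phi')^2}=\Big(1-\frac1k\Big)v.\tag{7}$$
Let $\theta_0$ correspond to $v_0$. By (7), the function $\chi(\theta)=\phi^{1/n}$ is strictly convex for $\theta<\theta_0$ and strictly concave for $\theta>\theta_0$.

The variable node has the opposite curvature on the first of these ranges. This is an instance of a known property of polynomials with ultra-log-concave coefficients (see [14]). We include the short argument.

**Lemma 2.** *The function $F_b^{1/n}$ is concave in $\theta$.*

*Proof:* We have $F_b=\sum_z\binom nz\eta^z(1-\eta)^{n-z}c_z$, where $c_z=G((2z-n)D_b)$ is a log-concave sequence. Put
$$\bar c_i=\sum_z\binom{n-2}z\eta^z(1-\eta)^{n-2-z}c_{z+i}.$$
Convolution preserves log-concavity of positive sequences [15], so $\bar c_1^2\ge\bar c_0\bar c_2$. Furthermore,
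$$\begin{aligned}F_b&=(1-\eta)^2\bar c_0+2\eta(1-\eta)\bar c_1+\eta^2\bar c_2,\\ \partial_\eta F_b&=n\big[(1-\eta)(\bar c_1-\bar c_0)+\eta(\bar c_2-\bar c_1)\big],\\ \partial_\eta^2F_b&=n(n-1)(\bar c_2-2\bar c_1+\bar c_0).\end{aligned}$$
Hence $(1-\frac1n)(\partial_\eta F_b)^2-F_b\,\partial_\eta^2F_b=n(n-1)(\bar c_1^2-\bar c_0\bar c_2)\ge0$, which is the claim. ∎

### B. Location of the Bottlenecks

Define the increasing functions
$$A(v)=\frac{(1+v/k)^{2k}-1}v=\frac{\theta^{-2}-1}v,\qquad A_\infty(v)=\frac{e^{2v}-1}v\ge A(v).$$
Let $\gamma=\nu(a)/a-1$. It is positive and decreases with $a$.

**Lemma 3.** *Every bottleneck satisfies*
$$n<A(v_b)\le n\Big(1+\frac{D_b}{\theta_b\,\mu}\Big).\tag{8}$$
*If $n$ is odd, then also $A(v_b)\ge n+\min(1,\gamma)$.*

*Proof:* Consider the even function
$$\psi(s)=\tfrac12\big[e^{s/2}G(-s)+e^{-s/2}G(s)\big]=\tfrac12\int e^{-|l-s|/2}\,e^{-l/2}g(l)\,dl.$$
If $U$ is a sum of $n$ fair signs, then $\Pr[S=j]=(1-\theta^2)^{n/2}e^{jD/2}\Pr[U=j]$. Therefore
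$$f=(1-\theta^2)^{n/2}\,\mathbb E\,\psi(UD).\tag{9}$$
We claim that, for $s\ge0$,
$$\frac12\tanh\frac{\gamma s}2\le-\frac{\psi'(s)}{\psi(s)}\le\frac s{2\mu}.\tag{10}$$
Differentiation gives
$$-\frac{\psi'(s)}{\psi(s)}=\frac12\tanh\Big(\frac12\Big[\ln\frac{G(s)}{G(-s)}-s\Big]\Big).$$
By (1) and the convexity of $\nu$, the logarithm is at least $(1+\gamma)s$. This proves the lower bound. Next, $e^{-l/2}g(l)$ is proportional to $e^{-l^2/(4\mu)}$. Thus $e^{s^2/(4\mu)}\psi(s)$ is proportional to $\int e^{-|x|/2-x^2/(4\mu)}\cosh(sx/(2\mu))\,dx$, which increases with $s$. This proves the upper bound.

By (9),
$$-\frac{\theta f'}f=\frac{n\theta^2+2\theta\kappa}{1-\theta^2},\qquad\kappa=-\frac{\mathbb E\big[|U|\,\psi'(|U|D)\big]}{\mathbb E\,\psi(UD)}.$$
At a bottleneck the left side equals $1/v_b$ by (7), so $A(v_b)=n+2\kappa/\theta_b$.

By (10), $\psi(UD)$ decreases with $|U|$, and so it is negatively correlated with $U^2$. Hence (10) gives $0<\kappa\le nD/(2\mu)$, which is (8). For odd $n$ we have $|U|\ge1$, and then $2\kappa\ge\tanh(\gamma D/2)\ge\min(1,\gamma)\,\theta$. ∎

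We record two further bounds:
$$G(l)\le2\epsilon e^{l/2}\ \text{ for all }l,\qquad\alpha:=k\epsilon\le4\ln n.\tag{11}$$
The first follows from $\psi\le\psi(0)=\epsilon$. For the second, take $\theta=1/n$. Then $f\ge\epsilon\Pr[S\le0]\ge\epsilon(1-\theta)^n/2\ge\epsilon/8$, and (2) applies.

### C. Variable Node Degree at Least Six

**Theorem 3.** *Every regular ensemble with $6\le d_v<d_c$ has exactly one bottleneck, and this bottleneck is passable. In particular, a lossless quantizer exists.*

*Proof:* We first show that every bottleneck has $v_b>v_0$. Put $\beta=1-1/n$ and $x=1/(k-1)\le1/n$, so that $v_0=\beta(1+x)$ and $v_0/k=\beta x$. The inequality $\ln(1+z)\le z-z^2/2+z^3/3$ gives $k\ln(1+\beta x)\le\beta+\beta(1-\beta/2)x$. Hence
$$A(v_0)\le B(x):=\frac{\exp\big(2\beta+(1-n^{-2})x\big)-1}{\beta(1+x)}.$$
The function $B$ increases on $[0,1/n]$, since $\beta(1+x)^2B'(x)\ge1-e^2/n^2>0$.

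For $n\ge6$ we obtain $A(v_0)\le(e^{2-1/n}-1)/(1-n^{-2})$. This is below $5.41$ for $n=6$ and below $6.53$ for $n\ge7$. For $n=5$ and $k\ge21$ we have $A(v_0)\le B(1/20)<4.996$. In all these cases $A(v_0)<n<A(v_b)$.

It remains to treat $n=5$ and $6\le k\le20$. Here $A(v_0)<5.16$, by $B(1/6)<5.16$ for $k\ge7$ and by $(1.16^{12}-1)/0.96<5.15$ for $k=6$. Since $A_\infty(0.8)<5$, equation (8) gives $v_b>0.8$. By (7),
$$Q(a)=\epsilon\ge\frac{v_b}{2(k+v_b)}>0.019>Q(2.1).$$
Thus $\gamma>\nu(2.1)/2.1-1>0.17$. Lemma 3 now gives $A(v_b)>5.17>A(v_0)$.

Every bottleneck therefore lies in the range $\theta<\theta_0$, where $\chi$ is strictly convex. The common tangent of $\chi$ and $F_b^{1/n}$ at $\theta_b$ is
$$\ell(\theta)=\chi(\theta_b)\Big(1-\frac{\theta/\theta_b-1}{n\,v_b}\Big).\tag{12}$$
By Lemma 2, $F_b^{1/n}\le\ell<\chi$ on $[0,\theta_0]\setminus\{\theta_b\}$. So $b$ is passable. Since $f\le F_b$, there is no second bottleneck. ∎

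Because $\chi$ is concave beyond $\theta_0$, the proof also shows that, for any $\theta_1<1$,
$$\ell(\theta_1)<\chi(\theta_1)\ \Longrightarrow\ \text{the frozen rule covers }[0,\theta_1]\setminus\{\theta_b\}.\tag{13}$$
The bound $v_b>0.8$ holds for all $n\ge5$. With (7) and $\theta_b^{-2}>1+nv_b>5$, it gives
$$\alpha>1/3,\qquad D_b<1.\tag{14}$$

### D. Variable Node Degrees Three to Five

For $n\ge3$, let $u_n$ be the positive solution of $A_\infty(u)=n$.

**Lemma 4.** *Fix $n\ge2$ and let $k\to\infty$. Then $G(l)/\epsilon\to e^{l/2}$ on $\mathbb R$ and $f/\epsilon\to(1-\theta^2)^{n/2}$ on $(0,1)$, locally uniformly and with two derivatives. If $n\ge3$, every sequence of bottlenecks satisfies $v_b\to u_n$ and $\theta_b\to e^{-u_n}$.*

*Proof:* By (11), $\mu\to\infty$. Then $g/G\to1/2$ by (1), and $g'/g=(\mu-l)/(2\mu)\to1/2$. This gives the first limit, and (9) gives the second.

For $n\ge3$, the lower bound in (8) yields $v_b>u_n$ and $\theta_b^{-2}>1+nu_n$. Hence $D_b/\theta_b$ is bounded, and the upper bound yields $A(v_b)\to n$. The claim follows since $A$ is increasing and tends to $A_\infty$. ∎

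**Theorem 4.** *Let $d_v\in\{3,4,5\}$. For all sufficiently large $d_c$, the regular ensemble has no lossless quantizer. For $d_v\in\{4,5\}$ and each such $d_c$, we have $K(\delta)=\Theta(\ln(1/\delta))$.*

*Proof:* Let $n\in\{3,4\}$. Then $1/4<u_n<1-1/n$, because $A_\infty(1/4)<3$ and $A_\infty(2/3)>4$. By Lemma 4, $D_b$ has a finite limit $D_*$, and
$$F_b/\epsilon\to\big(\cosh(D_*/2)-\theta\sinh(D_*/2)\big)^n.$$
Using (7), Lemma 4 and $e^{2u_n}=1+nu_n$, we find at the bottleneck
$$\frac{ff''}{(f')^2}\to1-\frac2n-u_n,\qquad\frac{\phi\,\phi''}{(\phi')^2}\to u_n,\qquad\frac{F_bF_b''}{(F_b')^2}\to1-\frac1n.$$
These limits are strictly increasing from left to right, and the three curves have the same value and slope. So $f''<\phi''<F_b''$ at every bottleneck for large $k$. Theorems 1 and 2 apply with $m=1$ and $p=2$.

Now let $n=2$. Lemma 4 and $f\le\phi$ give
$$\limsup_{k\to\infty}k\epsilon\le\inf_\theta\frac{\ln(1/\theta)}{2(1-\theta^2)}=\frac14,$$
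so a bottleneck $b$ exists for large $k$. We must have $D_b\to\infty$. Otherwise, along a subsequence with bounded $D_b$, (8) would give $A(v_b)\to2$. Since $A(v)\ge2+v$, this would force $\theta_b\to1$, a contradiction.

Hence $b\to0$, and by Lemma 4
$$\rho=\frac{G(2D_b)-\epsilon}{\epsilon-G(-2D_b)}\to\infty.$$
At $b$ we then have
$$\frac{\partial_\eta^2F_b}{\partial_\eta F_b}=\frac1{b+1/(\rho-1)}\to\infty,\qquad\frac{\partial_\eta^2\phi}{\partial_\eta\phi}=\frac{2(1-1/k)}{\theta_b}\to2.$$
The bottleneck is blocked. ∎

## VI. Number of Quantization Levels

For $6\le d_v<d_c$, let $K^*$ be the least number of levels of a lossless quantizer. By Theorem 1, every lossless quantizer contains the uniform quantizer
$$Z_b=\{-nD_b,\ -(n-2)D_b,\ \dots,\ nD_b\}.$$
Thus $K^*\ge d_v+1$, and only $Z_b$ can give equality. Further boundaries may be needed to correct the last errors, which have large channel values.

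**Theorem 5.** *Let $6\le d_v<d_c$.*

*(a) If $d_v\ge44$ and $d_c\le2^{d_v}$, then $K^*=d_v+1$. The threshold is attained by using the frozen rule and then switching once to the majority rule.*

*(b) With an error term bounded by an absolute constant,*
$$K^*=d_v+\frac{2\ln\ln d_c}{\ln(d_v-2)}+O(1).$$

*Proof of (a):* Let $n\ge43$. Then $v_b>2.3$, since $A_\infty(2.3)<43$. Also $1/\theta_b\ge(1+v_b/40)^{40}$. For $v\ge2.3$ we have
$$0.9\,(1+v/40)^{40}-1>v\ln(10v).$$
Indeed, the difference is convex on this range and has positive value and slope at $2.3$. By (7), (12) and (2),
$$\ell(0.9)^n\le\frac{v_b}{2k}\exp\Big(-\frac{0.9/\theta_b-1}{v_b}\Big)<\frac1{20k}\le\chi(0.9)^n.$$
By (13), the frozen rule covers all $\eta\ge1/20$ except $b$, and any positive margin lets it cover $b$. This holds for every $k>n$.

For $\eta\le1/20$, the Chernoff bound gives
$$M\le\Pr[S\le0]\le(4\eta)^{n/2}\le20\,\eta\,5^{-n/2}<\eta\,2^{-n-1}.$$
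This is less than $\phi$ if $d_c\le2^{d_v}$.

*Proof of (b), upper bound:* Put $h=\ln(10\alpha)>0$, $z_0=2\ln(10n\alpha)$ and $y=\ln(1/\eta)$. Consider the rule with $\zeta_n=z$ and all other entries equal to $z_0$. By (3),
$$F_\zeta\le G(-z)+\eta^nG(z)+n\eta\,G(-z_0)+(4\eta)^{n/2}G(z_0).$$
With (11) this becomes
$$\frac{kF_\zeta}\eta\le2\alpha e^{y-z/2}+2\alpha e^{z/2-(n-1)y}+\frac15+80n\alpha^2(4\eta)^{n/2-1}.\tag{15}$$
By (11), we can choose $\eta_1=e^{-y_1}\le1/20$, depending only on $n$, such that $y_1\ge1+2h/(n-2)$ and the last term is at most $1/5$ for $\eta\le\eta_1$. For $n\ge43$ we can take $\eta_1=1/20$.

The rule then covers every $\eta\le\eta_1$ with $y+h\le z/2\le(n-1)y-h$. Define $y_{i+1}=(n-1)y_i-2h$, so that $y_i\ge(n-1)^{i-1}$. The choice $z=2(y_{i+1}+h)$ covers $y_i\le y\le y_{i+1}$. For $z=\infty$, the first two terms of (15) are replaced by $k\eta^{n-1}$, which is at most $1/5$ once $y\ge\ln(5k)$. Altogether, $2\log_{n-1}\ln k+O(1)$ boundary points cover $(0,\eta_1]$. For $n\ge43$, adding $Z_b$ completes the quantizer.

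Now fix $5\le n\le42$ and let $k\to\infty$. The frozen rule handles $\theta\le\theta_0$, and $\theta_0\to e^{-(1-1/n)}$. The proof of Theorem 3 shows that $A_\infty(1-1/n)=B(0)<n$, so $u_n>1-1/n$. For large $k$, the remaining values of $\theta$ therefore lie in a fixed compact interval $I\subset(e^{-u_n},1)$.

The function $H(\theta)=(1-\theta^2)^{n/2}/\ln(1/\theta)$ has its unique maximum at $e^{-u_n}$. Lemma 4, applied at the bottleneck, gives $2\alpha\to1/\max H$. Hence $F_\zeta/\phi$ converges uniformly on $I$ for every fixed rule with finite entries. For the best rule of a point $\theta\in I$, the limit at that point is $H(\theta)/\max H<1$. By compactness, one finite set of rules covers $I$ for all large $k$. Theorem 3 handles the finitely many remaining pairs $(n,k)$.

*Proof of (b), lower bound:* Let $Z$ be lossless, and let $x\ge n$ satisfy $x+10\le\mu/(10n)$. Put $\eta=G(-x)/(13\epsilon)$. By (11), $\eta\le1/(2n)$. Thus $(1-\eta)^n\ge1/2$, and $\phi\le2\eta/k\le6\eta\epsilon$ by (2) and (14).

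Since $f_Z\le\phi$, the term $j=n$ of (3) gives some $z\in Z\cup\{\infty\}$ with
$$G(-z)\le12\eta\epsilon,\qquad G(z)\le6\eta^{1-n}\epsilon.\tag{16}$$
The first inequality implies $z>x$. Integrating (1) with the bounds on $\nu$ yields, for all $l\ge0$,
$$\ln\frac\epsilon{G(-x)}\le\frac x2\Big(1+\frac x\mu\Big),\qquad\ln\frac{G(l)}\epsilon\ge\frac l2\Big(1-\frac l{2\mu}\Big).$$
By the second inequality of (16), every finite $l\in[0,z]$ satisfies
$$l\Big(1-\frac l{2\mu}\Big)\le(n-1)(x+7)\Big(1+\frac x\mu\Big)<\frac\mu2.$$
This excludes $l=\mu$, so $z<\mu$. Taking reciprocals at $l=z$ gives $1/z\ge1/((n-1)(x+7))-2/\mu$. The map $u\mapsto u/(1+10u)$ is increasing with slope at most one, and $n\ge5$. Therefore
$$\frac1{z+10}\ge\frac1{(n-1)(x+10)}-\frac2\mu.$$

Start from $x_0=n$ and repeat this step. We obtain points $x_1<x_2<\cdots$ of $Z$ with
$$\frac1{x_i+10}\ge\frac{(n-1)^{-i}}{n+10}-\frac3\mu.$$
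The process stops only when $x_i+10>\mu/(10n)$, and then $i\ge\log_{n-1}\mu-O(1)$. By (14), the points $\pm x_1,\dots,\pm x_i$ do not belong to $Z_b$. Finally, $Q(a)\le4\ln k/k$ by (11), so $\mu\ge\ln k$ once $k$ exceeds an absolute constant. For smaller $k$, the bound $K^*\ge d_v+1$ is enough. ∎

## VII. A Numerical Example

The restriction $d_v\ge44$ comes from the crude estimates used above. We now treat the degrees of the code in [4]. The numbers below are values of elementary functions and of $Q$ at explicit points.

**Theorem 6.** *For the $(7,112)$ ensemble, $K^*=8$. The only lossless quantizer with eight levels has the boundaries $0,\pm2D_b,\pm4D_b,\pm6D_b$, where $0.70<D_b<0.82$.*

*Proof:* Here $n=6$ and $k=111$. For a channel with $\mu=11.8$, we find $f>0.0050>\phi$ at $\eta=1/3$. Hence $\mu\ge11.8$ at the threshold.

At $\theta=0.385$ we have $v=0.95862\ldots>v_0$ and $A(v)<5.995$. By (8), $\theta_b<0.385$. Then $D_b/\theta_b<2.11$, and (8) gives $A(v_b)<7.08$. At $\theta=0.337$ we have $A(v)>7.14$. Thus $0.337<\theta_b<0.385$, which gives the stated range of $D_b$.

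By convexity of $\chi$, moving the point of tangency from $\theta_b$ to $0.385$ increases $\ell(1/2)$. Since
$$\Big(1-\frac{0.5/0.385-1}{6\cdot0.95863}\Big)^6<0.7262<0.7270<\frac{\chi(0.5)^6}{\chi(0.385)^6},$$
(13) shows that the frozen rule handles all $\eta\ge1/4$.

For $\eta\le1/4$, put $r=\eta/(1-\eta)\le1/3$. Then $\ln(1/\theta)=\ln\frac{1+r}{1-r}\le\ln2$, and $1-e^{-x}\ge x-x^2/2$ gives
$$k(1+r)^6\phi\ge0.9968\,(r+r^3/3)(1+r)^6.\tag{17}$$
Use the rule $(\zeta_0,\zeta_2,\zeta_4,\zeta_6)=(0,2D_b,6D_b,6D_b)$. For $|l|<\mu$, the value $G(l)$ decreases with $\mu$ and is convex in $l$. It is therefore enough to bound $F_\zeta$ for $\mu=11.8$ and $D_b\in\{0.70,0.82\}$. Table I compares the polynomial $k(1+r)^6F_\zeta$ with (17).

**Table I.** Coefficients of $r^i$.

| $i$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| Right side of (17), rounded down | 0 | 0.996 | 5.98 | 15.28 | 21.9 | 19.9 | 12.6 |
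| $D_b=0.70$, rounded up | 0.055 | 0.33 | 5.49 | 16.81 | 26.9 | 39.3 | 6.6 |
| $D_b=0.82$, rounded up | 0.033 | 0.20 | 4.72 | 16.81 | 30.4 | 52.2 | 8.7 |

After dropping the positive terms of degree six and higher, the two differences are
$$-0.055+0.666r+0.49r^2-1.53r^3-5.0r^4-19.4r^5,$$
$$-0.033+0.796r+1.26r^2-1.53r^3-8.5r^4-32.3r^5.$$
By Descartes' rule of signs, each has at most two positive roots. Each is negative at $0$ and at infinity, and positive at $r=0.1$ and $r=1/3$. Hence the rule covers $0.1\le r\le1/3$.

For $r\le0.1$, change $\zeta_6$ to $\infty$. The coefficients of $r^0$ and $r^6$ in $k(1+r)^6F_\zeta$ become $0$ and $111$. Both differences are then at least
$$r\,\big(0.666-1.53r^2-8.5r^3-32.3r^4-111r^5\big)>0.$$
So $Z_b$ is lossless. Minimality and uniqueness follow from Theorem 1. ∎

The gap of 0.10 dB that [3] reports between two-bit and unquantized channel values is thus closed completely by a third bit.

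## VIII. Conclusions

We showed that, on the Gaussian channel, finitely many quantization levels preserve the threshold of a binary message-passing decoder exactly when each bottleneck can be passed with its own frozen rule. This holds for all regular ensembles with $6\le d_v<d_c$, and it fails for $d_v=3,4,5$ when $d_c$ is large. We determined the necessary number of levels up to an additive constant in the first case, and its order of growth as the loss tends to zero whenever a bottleneck is blocked. For $d_v\le5$ and small $d_c$, Theorem 1 gives a criterion that we have not evaluated. All results concern thresholds. They do not address the number of iterations or the error floors of finite codes.
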